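# Hybrid weakly convex optimization at the rate set by the curvature spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the oracle complexity of hybrid weakly convex composite optimization depends on the eigenvalues of the Hessian, where a kink counts as an infinite eigenvalue. Suppose that $f$ is $m$-weakly convex and that its $p$-th largest curvature is at most $L_p\ge m$ at every point. Nothing is assumed about how the directions of large curvature vary. A proximal bundle method then finds a verifiably $\rho$-stationary point in $\mathcal O(p\sqrt{mL_p}\,\Delta/\rho^2)$ oracle calls, where $\Delta$ is the initial gap. The kinks and the larger curvatures enter only through an additive logarithm. A matching lower bound holds for deterministic methods. When the whole sequence $(L_p)$ is prescribed, the best choice of $p$ is optimal up to the square root of a logarithm. In particular, eigenvalue decay $p^{-a}$ improves on the accelerated rate if $a>2$, and does not if $a<2$.

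## 1 Introduction

We consider the problem
$$\min\{\phi(x):=f(x)+h(x):\ x\in\mathbb R^n\},\tag{1}$$
where $h$ is proper, closed and convex, and $f+\frac m2\|\cdot\|^2$ is convex for some $m>0$. The function $f$ is known only through an oracle that returns $f(x)$ and one subgradient $f'(x)$. Following Liang, Monteiro and Zhang [13], we call the problem hybrid if
$$\|f'(u)-f'(v)\|\le 2M+L\|u-v\|.\tag{2}$$
Their proximal bundle framework (PBF) produces a stationarity certificate of size $\rho$, and the leading term of its complexity is $mM^2\Delta/\rho^4$. The subgradient method has the same rate [5], and Li and Pan [12] proved that the exponent 4 is optimal. For smooth $f$, accelerated methods need about $\sqrt{mL}\,\Delta/\rho^2$ calls [3].

Condition (2) measures the size of the kinks and of the curvature, but not the number of directions in which they occur. Counting directions is another way to blend smooth and nonsmooth behavior. For convex quadratics its effect is classical: each outlying eigenvalue costs the conjugate gradient method one iteration [2]. The goal of this paper is to find the corresponding law for (1), assuming only pointwise bounds $L_1\ge L_2\ge\cdots$ on the ordered curvatures of $f$. Some of these bounds may be infinite.

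*Literature review.* Earlier results that exploit a small number of difficult directions assume more structure.

- The prox-linear method [8] needs $\mathcal O(\rho^{-2})$ steps for a convex function of a smooth map, but it must be given that representation.
- $\mathcal{VU}$-methods [16] and normal tangent descent [7] use a black box, but their fast rates are local.
- Zhang and Sra [20] obtain $\mathcal O(\rho^{-2})$ for functions with finitely many unknown smooth pieces, and Lin and Zhang [14] treat proximal bundle methods in the convex case. The number of pieces can be exponential in the number of nonsmooth directions, as for $\|\cdot\|_1$, or infinite, as for $\|\cdot\|_2$.
- Cutting-plane methods adapt to the ambient dimension [6] or to one fixed subspace near which the subgradients lie [9].
- Spectral bounds for smooth nonquadratic functions have been proved under a fixed orthogonal splitting [10] or a Lipschitz Hessian [15].

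We know of no earlier bound that assumes only a pointwise spectrum.

*Main contribution.* We show that the complexity of (1) is
$$\frac{m\Delta}{\rho^2}\,\min\left\{\frac{M^2}{\rho^2}+\sqrt{\frac Lm},\ \ \min_{p\ge1}\,p\sqrt{\frac{L_p}{m}}\right\},$$
in the precise sense of Theorem 3.3. The proof has three parts.

1. A local-to-global theorem shows that a pointwise bound on the $p$-th curvature forces every $\varepsilon$-subdifferential of $f+\frac m2\|\cdot\|^2$ to lie near an affine subspace of dimension less than $4p$.
2. A proximal bundle method exploits these subspaces without computing them.
3. A new $C^2$ hard function has a prescribed bound on its whole spectrum at every point. It shows that outlying eigenvalues multiply the cost, whereas for quadratics they only add to it.

Several tools are borrowed. The certificate and the convexified cuts are those of [13]. Lemma 4.2 adapts the volume inequality behind the method of inscribed ellipsoids [19]. The serious steps are inertial proximal steps [1], and averaging along a momentum trajectory appears in [11]. Maximal-volume bases are a standard device for estimating widths; see [18] for background. Zero chains and resisting rotations come from [4, 17].

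*Organization of the paper.* Section 2 defines the curvature spectrum and proves the local-to-global theorem. Section 3 states the method and the main results. Sections 4 and 5 prove the upper and lower bounds, respectively. Section 6 discusses limitations.

## 2 Background and the Curvature Spectrum

### 2.1 Basic definitions and notation

Constants in $\mathcal O(\cdot)$ are universal. For a symmetric matrix $X$, let $\kappa_p(X)$ be its $p$-th largest eigenvalue. For $W\succ0$, let $\|a\|_W=\langle a,Wa\rangle^{1/2}$. The $\varepsilon$-subdifferential of a convex function is denoted by $\partial_\varepsilon$, and $\mathcal D:=\{1,2,4,8,\dots\}$. The $q$-th width of a compact set $X\subset\mathbb R^n$ is
$$d_q(X):=\min_{\dim V<q}\ \max_{g\in X}\ \operatorname{dist}(g,V),$$
where $V$ ranges over linear subspaces.

**Definition 2.1.** A point $x\in\operatorname{dom}h$ is *$\rho$-stationary* if there is a pair $(w,\varepsilon)$ such that
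$$w\in\partial_\varepsilon\left[\phi+\tfrac m2\|\cdot-x\|^2\right](x),\qquad \|w\|^2+m\varepsilon\le\rho^2 .$$

With $\rho^2=\min\{\bar\eta^2,m\bar\varepsilon\}$, such a point is $(\bar\eta,\bar\varepsilon;m)$-regularized stationary in the sense of [13]. By [13, Propositions 2.7 and 2.8], a $\rho$-stationary point lies within $2\rho/m$ of a point $\tilde x$ with $\operatorname{dist}(0,\partial\phi(\tilde x))\le4\rho$. It is also Moreau stationary with tolerance $30\rho$.

### 2.2 Ordered curvatures

**Definition 2.2.** The *$p$-th curvature* of $f:\mathbb R^n\to\mathbb R$ at $x$ is
$$\kappa_p(f;x):=\sup_{\dim E=p}\ \inf_{v\in E,\ \|v\|=1}\ \liminf_{t\downarrow0}\frac{f(x+tv)-2f(x)+f(x-tv)}{t^2}.$$

We give four examples.

- If $f\in C^2$, then $\kappa_p(f;x)=\kappa_p(\nabla^2f(x))$ by the Courant–Fischer formula.
- Let $f=\varphi\circ\mathcal A$, where $\varphi:\mathbb R^r\to\mathbb R$ is convex and $L_\varphi$-Lipschitz, and $\mathcal A$ has an $L_{\mathcal A}$-Lipschitz Jacobian. Every $(r+1)$-dimensional subspace contains a unit vector in $\ker\nabla\mathcal A(x)$, so $\kappa_{r+1}\le L_\varphi L_{\mathcal A}$.
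- If $f$ is a maximum of $r$ functions with $\bar L$-Lipschitz gradients, then $\kappa_r\le\bar L$. Indeed, every $r$-dimensional subspace contains a direction in which all $r$ derivatives agree.
- Every function on $\mathbb R^n$ has $\kappa_{n+1}=-\infty$.

### 2.3 From curvature to widths

Definition 2.2 is infinitesimal, whereas a bundle method combines cuts from distant points. The next result connects the two.

**Theorem 2.3.** *Let $F:\mathbb R^n\to\mathbb R$ be convex, let $\Lambda\ge0$, and suppose that $\kappa_p(F;u)\le\Lambda$ for all $u$. Then, for every $x$, $g_0\in\partial F(x)$ and $\varepsilon>0$,*
$$d_{4p}\big(\partial_\varepsilon F(x)-g_0\big)\le\sqrt{32\,p\Lambda\varepsilon}.$$

*Proof.* Let $X=\partial_\varepsilon F(x)-g_0$ and assume that $d:=d_{4p}(X)>0$. Choose $a_1,\dots,a_{4p}\in X$ spanning a parallelotope of maximal volume. By maximality, each $a_i$ is at distance at least $d$ from the span of the others. Hence the dual basis $b_1,\dots,b_{4p}$ of their span satisfies $\|b_i\|\le1/d$.

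Define $Tz=\sum_{i=1}^{2p}z_i(b_{2i}-b_{2i-1})$ for $z\in\mathbb R^{2p}$. Then $\max_i\langle a_i,Tz\rangle=\|z\|_\infty$, so $T$ is injective. Since $\|T\|_F^2\le8p/d^2$, there is a $p$-dimensional subspace on which $\|Tz\|\le\sqrt8\|z\|/d$. Let $E$ be its image under $T$, and put $s=d/(4\sqrt p)$. Using $\|z\|_\infty\ge\|z\|/\sqrt{2p}$, we obtain
$$\tilde F(v):=F(x+v)-F(x)-\langle g_0,v\rangle\ge\max_i\langle a_i,v\rangle-\varepsilon\ge s\|v\|-\varepsilon\qquad\forall v\in E.$$

Fix $\Lambda'<s^2/(2\varepsilon)$. The function $\tilde F-\frac{\Lambda'}2\|\cdot\|^2$ vanishes at $0$ and is positive on the sphere of radius $2\varepsilon/s$ in $E$. It therefore has a local minimizer $\bar v$ relative to $E$. Its small second differences at $\bar v$ along $E$ are nonnegative, so $\kappa_p(F;x+\bar v)\ge\Lambda'$. Thus $s^2\le2\Lambda\varepsilon$, which is the claim. ∎

## 3 An Ellipsoidal Proximal Bundle Method and Its Complexity

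This section states the assumptions, the method, and the main theorem, in that order.

### 3.1 Problem description and main assumptions

Fix $m>0$, $M\ge0$, $L\ge m$, and a nonincreasing sequence $L_p\in[m,\infty]$. We assume:

- **(A1)** $h$ is proper, closed and convex, and $f:\mathbb R^n\to\mathbb R$ is $m$-weakly convex.
- **(A2)** Inequality (2) holds for all $u\in\operatorname{dom}h$ and $v\in\mathbb R^n$.
- **(A3)** The initial point $y_0$ satisfies $\phi(y_0)-\phi^*\le\Delta<\infty$, where $\phi^*=\inf\phi$.
- **(A4)** $\kappa_p(f;x)\le L_p$ for all $x\in\mathbb R^n$ and $p\ge1$.

Assumption (A4) is vacuous if every $L_p$ is infinite. We always take $\rho^2\le m\Delta$, and we write
$$F:=f+\tfrac m2\|\cdot\|^2,\qquad F'(x):=f'(x)+mx,\qquad \mathcal L:=\log(2+M/\rho+L/m).$$
We call $(q,A,\Lambda)$ a *width triple* if
$$d_q\big(\partial_\varepsilon F(x)-F'(x)\big)\le A+\sqrt{\Lambda\varepsilon}\qquad\forall x\in\operatorname{dom}h,\ \varepsilon>0.$$

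**Lemma 3.1.** *The following are width triples:*

*a) $(1,2M,4L)$;*

*b) $(4p,0,64pL_p)$, whenever $L_p<\infty$;*

*c) $(q,2B/\sqrt q,4m)$ for every $q$, if $f=\varphi\circ\mathcal A$ as in Subsection 2.2, $m\ge L_\varphi L_{\mathcal A}$, and $L_\varphi\|\nabla\mathcal A\|_F\le B$ on $\operatorname{dom}h$.*

*Proof.* Integrating (2) along a segment gives
$$F(x+v)\le F(x)+\langle F'(x),v\rangle+2M\|v\|+L\|v\|^2.\tag{3}$$
Hence every $g\in\partial_\varepsilon F(x)$ satisfies $t\|g-F'(x)\|\le\varepsilon+2Mt+Lt^2$ for all $t>0$. This proves (a). Part (b) is Theorem 2.3 with $\Lambda=2L_p$.

For (c), let $V$ be spanned by the leading $q-1$ right singular vectors of $\nabla\mathcal A(x)$. For $v\perp V$,
$$F(x+v)\le F(x)+m\langle x,v\rangle+B\|v\|/\sqrt q+m\|v\|^2.$$
As in (a), $\operatorname{dist}(g-mx,V)\le B/\sqrt q+2\sqrt{m\varepsilon}$. The same bound with $\varepsilon=0$ applies to $F'(x)$, and the triangle inequality concludes. ∎

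### 3.2 The method

Given a prox stepsize $\lambda\in(0,1/(3m)]$, define
$$\mu=\frac1\lambda+m,\qquad\theta=\sqrt{\frac m\mu}\le\frac12,\qquad\beta=1-\theta,\qquad\sigma=\sqrt{m\mu},\qquad\delta=\frac{\rho^2}{224\,\sigma}.$$
For a prox-center $c$, the function $\psi_c:=h-\frac m2\|\cdot\|^2+\frac\mu2\|\cdot-c\|^2$ is $(1/\lambda)$-strongly convex, and $F+\psi_c=\phi+\frac\mu2\|\cdot-c\|^2$. Let $\hat M(c):=\min(F+\psi_c)$.

A bundle is a finite family of affine minorants $\ell_i$ of $F$, with slopes $g_i$. Put $a_i=(g_i,-1)\in\mathbb R^{n+1}$, and let $P$ be the projector of $\mathbb R^{n+1}$ onto its first $n$ coordinates. For a weight $\tau>0$, the subproblem is
$$\min_{x,\ t,\ W\succ0}\left\{t+\psi_c(x)+\tau R(W):\ \ \ell_i(x)+\sqrt{\lambda\tau}\,\|a_i\|_W\le t\ \ \forall i\right\},\tag{4}$$
where $R(W):=\frac12\left[\operatorname{tr}(PW)-n-\log\det W\right]$.

---

**EPB**

**0.** Set $c=y_0$, $\Gamma_0=0$ and $j=k=1$. Let the bundle consist of the linearization $\ell_0$ of $F$ at $y_0$. Compute $x_0=\operatorname{argmin}(\ell_0+\psi_c)$ and $e_0=F(x_0)-\ell_0(x_0)$. Set $\tau=\tau_0:=\max\{\delta,e_0\}$.

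**1.** Compute a solution $(x_j,t_j,W_j)$ of (4) and its multipliers $\alpha$. Call the oracle at $x_j$, and set $e_j=F(x_j)-\sum_i\alpha_i\ell_i(x_j)$. Add the linearization of $F$ at $x_j$ to the bundle. Old cuts with $\alpha_i=0$ may be discarded.

**2.** Perform the update that applies.

- **2a) Null.** If $e_j>\delta$ and $F(x_j)\ge t_j$, leave $c$ and $\tau$ unchanged.
- **2b) Reduction.** If $e_j>\delta$ and $F(x_j)<t_j$, replace $\tau$ by $\tau/2$.
- **2c) Serious.** If $e_j\le\delta$, set $y_k=x_j$, $s_k=\mu(c-y_k)$, $b_k=1-\beta^k$, and
$$\gamma_k=\phi(y_k)-\delta+\langle s_k,\cdot-y_k\rangle-\tfrac m2\|\cdot-y_k\|^2,\qquad\Gamma_k=\beta\Gamma_{k-1}+\theta\gamma_k,$$
$$w_k=\nabla\Gamma_k(y_k)/b_k,\qquad\varepsilon_k=\phi(y_k)-\Gamma_k(y_k)/b_k .$$
If $\|w_k\|^2+m\varepsilon_k\le\rho^2$, stop and return $(y_k,w_k,\varepsilon_k)$. Otherwise set $c=y_k+\beta(y_k-y_{k-1})$ and $k\leftarrow k+1$.

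**3.** Set $j\leftarrow j+1$ and return to step 1.

---

Three remarks are in order. First, the constraints of (4) say that an ellipsoid centered at $(x,t)$ lies in the epigraph of the cutting-plane model. Setting $\tau=0$ recovers the multi-cut subproblem of PBF. Second, the bundle is retained at serious steps, which is why $\mathcal L$ will not multiply the number of serious steps. Third, EPB does not use any width triple, so the following bound holds for all of them at once.

**Theorem 3.2.** *EPB returns a $\rho$-stationary point together with its certificate. For every width triple $(q,A,\Lambda)$, its number of oracle calls is*
$$\mathcal O\left((q+\lambda\Lambda)\left[\sqrt{\frac m\lambda}\,\frac\Delta{\rho^2}+\mathcal L\right]+\frac{mA^2\Delta}{\rho^4}\right).$$

### 3.3 The main theorem

Let $H:=M^2/\rho^2+\sqrt{L/m}$, and define
$$\overline N:=\min\left\{H,\ \min_{p\ge1}p\sqrt{\frac{L_p}m}\right\},\qquad\underline N:=\left(\frac1{H^2}+\sum_{p\in\mathcal D}\frac m{p^2L_p}\right)^{-1/2}.$$

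**Theorem 3.3 (Main Theorem).**

*a) If $L_p<\infty$, then EPB with $\lambda=1/(3L_p)$ makes*
$$\mathcal O\left(\frac{p\sqrt{mL_p}\,\Delta}{\rho^2}+p\,\mathcal L\right)$$
*oracle calls. With $\lambda=1/(3L)$ it makes $\mathcal O(Hm\Delta/\rho^2)$ calls. Hence $\mathcal O(\overline N(m\Delta/\rho^2+\mathcal L))$ calls suffice.*

*b) There is a universal $c_0>0$ with the following property. Let $\rho^2\le c_0m\Delta$, and let $n$ be large enough in terms of the parameters. For every deterministic method making at most $c_0\underline N\,m\Delta/\rho^2$ calls, there is an instance of (A1)–(A4), with $h=0$ and $f\in C^2$, such that $\|\nabla f\|>4\rho$ throughout the ball of radius $2\rho/m$ around the output. In particular, the output is not $\rho$-stationary.*

*c) $\underline N\ge\overline N/\sqrt{4+\log_2\overline N}$.*

*Proof of (a) and (c).* Part (a) follows from Theorem 3.2, Lemma 3.1 and $\mathcal L=\mathcal O(H)$. For (c), every term of $\underline N^{-2}$ is at most $\overline N^{-2}$. The terms with $p>\overline N$ sum to at most $\frac43\overline N^{-2}$, and there are at most $2+\log_2\overline N$ others. ∎

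Part (b) is proved in Section 5. The loss in (c) disappears when the terms of the dyadic sum decay geometrically away from the largest one. This happens in each case below. The leading term of the optimal complexity is then $\min\{H,N\}\,m\Delta/\rho^2$, up to constants that depend only on $a$.

| Curvature bounds | $N$ |
|---|---|
| $L_p=\infty$ for $p\le r$, and $L_p=\bar L$ for $p>r$ | $(r+1)\sqrt{\bar L/m}$ |
| $L_p=\max\{m,\bar Lp^{-a}\}$ with $0\le a<2$ | $\sqrt{\bar L/m}$ |
| $L_p=\max\{m,\bar Lp^{-a}\}$ with $a>2$ | $(\bar L/m)^{1/a}$ |

The choice $\lambda=1/(3m)$ needs the same input as PBF and already has two consequences. First, it solves every hybrid problem on $\mathbb R^n$ in $\mathcal O(n(m\Delta/\rho^2+\mathcal L))$ calls.

Second, Lemma 3.1(c) with $q=\lceil B/\rho\rceil$ gives $\mathcal O((1+B/\rho)(m\Delta/\rho^2+\mathcal L))$ calls for $\varphi\circ\mathcal A$. Consider the phase retrieval loss of [13], restricted to the unit ball and with measurement vectors of norm at most one. One may take $B=m=2$. The black-box rate is then $\rho^{-3}$, whatever the dimension and the number of measurements.

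The same quantities govern convex minimization.

**Corollary 3.4.**

*a) Suppose in addition that $\phi$ is $m$-strongly convex and that $\Delta$ is known. For $\epsilon\in(0,\Delta)$ and $L_p<\infty$, restarted EPB finds $y$ with $\phi(y)-\phi^*\le\epsilon$ using*
$$\mathcal O\left(p\left[\sqrt{\frac{L_p}m}+\log\left(2+\frac Lm+\frac{M^2}{m\epsilon}\right)\right]\log\frac{2\Delta}\epsilon\right)\ \text{calls}.$$

*b) Let $L_1<\infty$ and $D>0$, and let $n$ be large enough. Every deterministic method making at most $(\sum_{p\in\mathcal D}m/(p^2L_p))^{-1/2}$ calls has error $\Omega(mD^2)$ on some convex $C^2$ function that satisfies (A4) and has a minimizer of norm at most $D$.*

*Proof of (a).* A $\rho$-stationary point $y$ satisfies $\phi(u)\ge\phi(y)-\rho^2/m-m\|u-y\|^2$ for all $u$. Take $u=y+(x^*-y)/3$, where $x^*$ is the minimizer. Strong convexity then gives $\phi(y)-\phi^*\le3\rho^2/m$. So a run with $\rho^2=m\Delta/6$ halves the bound $\Delta$, and Theorem 3.3(a) bounds its cost. ∎

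Part (b) is proved in Subsection 5.3. Adding a quadratic of modulus $\Theta(m)$ to $h$ shows that (a) and (b) match up to logarithms.

## 4 Proof of Theorem 3.2

We first study the subproblem, then count the serious steps, and finally count all the remaining steps together.

### 4.1 Properties of the subproblem

Let $\omega=\sqrt{\lambda/\tau}$. For a probability vector $\alpha$ on the bundle, put $\ell_\alpha=\sum_i\alpha_i\ell_i$ and
$$D(\alpha;c):=\min(\ell_\alpha+\psi_c),\qquad\Omega(\alpha;\tau):=\inf_{W\succ0}\Big\{\omega\sum_i\alpha_i\|a_i\|_W+R(W)\Big\}.$$
Note that $D(\alpha;c)\le\hat M(c)$ and that $\Omega$ is nonincreasing in $\tau$.

**Lemma 4.1.** *Problem (4) has a solution $(x,t,W)$, and its value is $\max_\alpha\{D(\alpha;c)+\tau\Omega(\alpha;\tau)\}$. The multipliers $\alpha$ attain this maximum. Moreover, $x$ minimizes $\ell_\alpha+\psi_c$, and*
$$t-\ell_\alpha(x)=\tau\omega\sum_i\alpha_i\|a_i\|_W,\qquad W^{-1}=P+\omega\sum_i\alpha_i\frac{a_ia_i^\top}{\|a_i\|_W}.\tag{5}$$

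*Proof.* In the variable $S=W^{1/2}$, the problem is convex and strictly feasible. Its sublevel sets are compact, because $\psi_c$ is strongly convex and $\|SP\|_F+\|Sa_i\|$ is a norm of $S$. Hence a solution exists and Lagrangian duality applies. Minimizing over $t$ forces $\sum_i\alpha_i=1$. The identities in (5) are complementary slackness and stationarity in $W$. ∎

**Lemma 4.2.** *A null step increases the value of (4) by at least $\tau\log(9/8)$.*

*Proof.* Write $z=(x,t)$ and $B=\lambda\tau W$. The constraints become $\|a_i\|_B\le r_i(z):=t-\ell_i(x)$. Up to a constant, the objective is
$$J(z,B)=t+\psi_c(x)+\frac1{2\lambda}\operatorname{tr}(PB)-\frac\tau2\log\det B.$$
Let $(z,B)$ and $(z',B')$ be the solutions before and after the step. Both are feasible for the retained old cuts, and the first is optimal for them.

Write $B=T^2$ and $B'=TS^2T$ with $T,S\succ0$. Put $d=(z'-z)/2$, $\bar z=z+d$, and
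$$B_1=T\left(\tfrac{I+S}2\right)^2T,\qquad B_2=TST+dd^\top .$$
The pair $(\bar z,B_1)$ is feasible for the retained cuts by the triangle inequality. So is $(\bar z,B_2)$, since
$$\|a_i\|_{B_2}^2\le r_i(z)r_i(z')+\tfrac14\big(r_i(z)-r_i(z')\big)^2=r_i(\bar z)^2.$$

Both $B_1$ and $B_2$ are at most $\frac12(B+B')+dd^\top$. The resulting excess $\|Pd\|^2/(2\lambda)$ in the trace term is cancelled by the strong convexity of $\psi_c$. Therefore $J(z,B)\le J(\bar z,B_l)$ implies
$$J(z',B')-J(z,B)\ge\tau\log\frac{\det B_l}{\det(TST)},\qquad l=1,2.$$

For $l=1$, the ratio is the product of $(1+s)^2/(4s)$ over the eigenvalues $s$ of $S$. It is at least $9/8$ if some $s\le1/2$.

Otherwise $S^{-1}\succeq\frac12S^{-2}$. Let $a$ and $r$ be the normal vector and the slack of the new cut, and put $u=T^{-1}d$. Since the step is null, $r(z)\le0$. Hence
$$\|STa\|\le r(z')-r(z)=-2\langle a,d\rangle\le2\|STa\|\,\|S^{-1}u\|.$$
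Thus $\|S^{-1}u\|\ge1/2$, and the ratio for $l=2$ is $1+u^\top S^{-1}u\ge9/8$. ∎

The next lemma replaces the ambient dimension by widths.

**Lemma 4.3.** *Let $(x,t,W)$ and $\alpha$ be as in Lemma 4.1. Let $\varepsilon>0$ satisfy $\varepsilon\ge F(x)-\ell_\alpha(x)$, and write $d_q=d_q(\partial_\varepsilon F(x)-F'(x))$. Then, for every $q\ge1$:*

*a) $t-\ell_\alpha(x)\le\tau(q+2\omega d_q)$;*

*b) $\Omega(\alpha;\tau)\le3+\log\omega+2\omega d_q+q\log(1+\omega d_1)$.*

*Moreover, $\Omega(\alpha';\tau)\ge1+\log\omega$ if $\alpha'$ is supported on a single cut.*

*Proof.* Let $g=F'(x)$ and $\epsilon_i=F(x)-\ell_i(x)$. Since $g_i\in\partial_{\epsilon_i}F(x)$, the point $g+\frac\varepsilon{\varepsilon+\epsilon_i}(g_i-g)$ belongs to $\partial_\varepsilon F(x)$. Let $V$ attain $d_q$, and let $\xi_i$ be the component of $g_i-g$ orthogonal to $V$. Then $\|\xi_i\|\le(1+\epsilon_i/\varepsilon)d_q$. Averaging, and repeating the argument with $q=1$, gives
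$$\sum_i\alpha_i\|\xi_i\|\le2d_q,\qquad\sum_i\alpha_i\|g_i-g\|\le2d_1.\tag{6}$$

a) Put $\nu_i=\omega\alpha_i\|a_i\|_W$ and $u_i=W^{1/2}a_i/\|a_i\|_W$. By (5),
$$W^{1/2}PW^{1/2}+\sum_i\nu_iu_iu_i^\top=I.$$
Let $\Pi$ be the orthogonal projector onto the image under $W^{1/2}$ of the span of $(g,-1)$ and $V\times\{0\}$. Its rank is at most $q$, so $\sum_i\nu_i\|\Pi u_i\|^2\le q$. Since $\|u_i\|=1$ and $\|W^{1/2}P\|\le1$,
$$\|(I-\Pi)u_i\|^2\le\|(I-\Pi)u_i\|\le\|\xi_i\|/\|a_i\|_W .$$
By (6), $\sum_i\nu_i\le q+2\omega d_q$. The first identity in (5) concludes.

b) Put $s=1/(1+\omega d_1)$, and define a linear map on $\mathbb R^n\times\mathbb R$ by
$$T(v,r)=\big((P_{V^\perp}+sP_V)(v+rg),\ r/\omega\big).$$
The matrix $W'=T^\top T$ satisfies $\operatorname{tr}(PW')\le n$ and $\frac12\log\det W'\ge q\log s-\log\omega$. Also $\|a_i\|_{W'}\le\|\xi_i\|+s\|g_i-g\|+1/\omega$. Insert $W'$ into the definition of $\Omega$ and use (6).

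For the last claim, let $a$ be the normal vector of the cut. The first $n$ coordinate vectors and $a$ form a basis of determinant $\pm1$. Hadamard's inequality gives $\det W\le\|a\|_W^2\prod_{i\le n}W_{ii}$ for every $W\succ0$. Hence $R(W)\ge-\log\|a\|_W$, and the claim follows from $\omega r-\log r\ge1+\log\omega$. ∎

### 4.2 Bounding the number of serious steps

Let $c_k$ and $\alpha^k$ be the center and the multipliers at the $k$-th serious step. The quantity
$$G_k:=\hat M(c_{k+1})-D(\alpha^k;c_{k+1})$$
measures the error of the old aggregate cut at the new center.

**Proposition 4.4.** *Every pair $(w_k,\varepsilon_k)$ satisfies the inclusion of Definition 2.1 at $y_k$. The number $K$ of serious steps is at most $\lceil\Delta/\delta\rceil$, and $\sum_{k<K}G_k\le21\Delta$.*

*Proof.* The point $y_k$ minimizes the $(1/\lambda)$-strongly convex function $\ell_{\alpha^k}+\psi_{c_k}$, and $\ell_{\alpha^k}(y_k)\ge F(y_k)-\delta$. Expanding the squares gives
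$$\gamma_k\le\ell_{\alpha^k}+h-\tfrac m2\|\cdot\|^2\le\phi.\tag{7}$$
Thus $\Gamma_k/b_k$ is a quadratic minorant of $\phi$ with Hessian $-mI$. This proves the inclusion, and also that $\varepsilon_k\ge0$.

*Energy estimate.* Suppose that at least $K$ serious steps occur. Put $v_0=0$, $v_k=y_k-y_{k-1}$, $\phi_k=\phi(y_k)$, and
$$E=\Delta+K\delta,\qquad V=\sum_{k\le K}\|v_k\|^2,\qquad S=\sum_{k\le K}\frac{\|s_k\|^2}\mu,\qquad Z_K=-\sum_{k\le K}\langle s_k,v_k\rangle .$$
Since $s_k=\mu(\beta v_{k-1}-v_k)$,
$$-\langle s_k,v_k\rangle=\frac\mu2\left(\|v_k\|^2-\beta^2\|v_{k-1}\|^2\right)+\frac{\|s_k\|^2}{2\mu}.$$
Hence $Z_K\ge(\sigma-m/2)V+S/2$. On the other hand, evaluating (7) at $y_{k-1}$ and summing gives $Z_K-mV/2\le\phi_0-\phi_K+K\delta$. Since $m=\theta\sigma\le\sigma/2$, we obtain
$$\sigma V+S\le2E,\qquad\phi_K-\phi^*\le E,\qquad 0\le Z_K\le\tfrac32E.\tag{8}$$

*The certificate.* Put $\tilde w_k=b_kw_k$ and $\tilde\varepsilon_k=b_k\varepsilon_k$, both zero for $k=0$. The recursion for $\Gamma_k$ gives
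$$\tilde w_k+\sigma v_k=\beta(\tilde w_{k-1}+\sigma v_{k-1})-\beta mb_{k-1}v_k,$$
$$\tilde\varepsilon_k-\beta\tilde\varepsilon_{k-1}=\beta\left[b_{k-1}(\phi_k-\phi_{k-1})-\langle\tilde w_{k-1},v_k\rangle+\tfrac m2b_{k-1}\|v_k\|^2\right]+\theta\delta .$$
By Minkowski's inequality, the first identity yields $(\sum_k\|\tilde w_k+\sigma v_k\|^2)^{1/2}\le(m/\theta)\sqrt V=\sigma\sqrt V$. So $\sum_k\|\tilde w_k\|^2\le4\sigma^2V\le8\sigma E$.

Summation by parts gives
$$\sum_{k\le K}b_{k-1}(\phi_k-\phi_{k-1})=\sum_{k<K}(b_k-b_{k-1})(\phi_K-\phi_k)\le E.$$
Summing the second identity therefore yields $\theta\sum_k\tilde\varepsilon_k\le E+2\sigma V+mV/2+\theta K\delta\le6E$. Consequently,
$$\sum_{k\le K}\left(\|\tilde w_k\|^2+m\tilde\varepsilon_k\right)\le14\sigma E.$$

Take $K=\lceil\Delta/\delta\rceil$. Then $E\le2K\delta$, and $K\ge224/\theta$ because $\rho^2\le m\Delta$. Thus $b_k\ge1/2$ for $k\ge K/2$. One of these indices satisfies $\|w_k\|^2+m\varepsilon_k\le224\sigma\delta=\rho^2$, so EPB has stopped by then.*Moving the center.* Now let $K$ be the actual number of serious steps, so that $E\le3\Delta$. We have $\hat M(c_{k+1})\le\phi_{k+1}+\|s_{k+1}\|^2/(2\mu)$. By (7) and $\mu\ge4m$,
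$$D(\alpha^k;c_{k+1})\ge\min_u\left\{\gamma_k(y_k+\beta v_k+u)+\tfrac\mu2\|u\|^2\right\}\ge\phi_k-\delta+\beta\langle s_k,v_k\rangle-m\|v_k\|^2-\frac{\|s_k\|^2}\mu .$$
Using (8) for $K$ and $K-1$, we conclude that
$$\sum_{k<K}G_k\le\phi_K-\phi_1+K\delta+Z_{K-1}+mV+\tfrac32S\le7E\le21\Delta.\qquad∎$$

### 4.3 Proof of Theorem 3.2

Fix a width triple, and define
$$\bar q=q+\lambda\Lambda,\qquad\frac1{\underline\tau}=\frac{16\bar q}\delta+\frac{128\lambda A^2}{\delta^2}.$$
For every $\tau\ge\underline\tau$, these definitions imply
$$\omega A\le\delta/\underline\tau,\qquad\omega\sqrt{\Lambda\delta}\le\delta/\underline\tau.\tag{9}$$

*Reduction steps.* At a reduction step, $\delta<e_j<t_j-\ell_\alpha(x_j)$. Lemma 4.3(a) with $\varepsilon=e_j$ gives $e_j/\tau\le q+2\omega A+2\sqrt{\lambda\Lambda e_j/\tau}$. Hence
$$\delta/\tau<e_j/\tau\le4\bar q+4\omega A.\tag{10}$$
This forces $1/\tau\le\max\{8\bar q/\delta,\,64\lambda A^2/\delta^2\}$. Therefore $\tau\ge\underline\tau$ throughout the run.

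Likewise $\tau\ge\underline\tau'$, where $\underline\tau'$ is the corresponding quantity for the triple $(1,2M,4L)$. Since $\lambda\sigma\le1$, we have $\delta/\underline\tau'=\mathcal O(L/m+M^2/\rho^2)$.

We next bound $\tau_0$. Put $r=\|x_0-y_0\|$ and $s=1/(1+4\lambda L)$. By strong convexity, $(\ell_0+\psi_{y_0})(x_0)\le\phi(y_0)-r^2/(2\lambda)$. Applying (3) at $y_0$ with $v=s(x_0-y_0)$ gives
$$-\Delta\le-\frac{sr^2}{2\lambda}+2Msr+Ls^2r^2\le-\frac{sr^2}{8\lambda}+8s\lambda M^2.$$
So $e_0\le2Mr+Lr^2=\mathcal O((L/m)^2(\Delta+\lambda M^2))$. The number of reduction steps is thus
$$N_{\rm red}\le\log_2(\tau_0/\underline\tau')=\mathcal O(\mathcal L+\Delta/\delta).$$

*Null steps.* Split the iterations into cycles, each consisting of null steps followed by one step that is not null. Both $c$ and $\tau$ are constant in a cycle. Every cycle is finite by Lemma 4.2, because a fixed ellipsoid inside the epigraph of $F$, centered above $y_0$, is feasible for every bundle. Hence EPB terminates.

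Let $c^{(l)}$, $\tau^{(l)}$ and $\alpha^{(l)}$ be the center, the weight and the last multipliers of cycle $l$. Let $n_l$ be its number of null steps. Let $\alpha^{(0)}$ be the unit mass on $\ell_0$, and let $\tau^{(0)}=\tau_0$. Put $\Omega_l=\Omega(\alpha^{(l)};\tau^{(l)})$.

By Lemma 4.1 and the monotonicity of $\Omega$, the first value of (4) in cycle $l$ is at least $D(\alpha^{(l-1)};c^{(l)})+\tau^{(l)}\Omega_{l-1}$. The last value is at most $\hat M(c^{(l)})+\tau^{(l)}\Omega_l$. Lemma 4.2 therefore gives
$$n_l\log\frac98\le\Omega_l-\Omega_{l-1}+\frac{\hat M(c^{(l)})-D(\alpha^{(l-1)};c^{(l)})}{\tau^{(l)}}.\tag{11}$$

We bound the fractions in (11) according to how the cycle starts.

- For the first cycle, the fraction is at most $e_0/\tau_0\le1$.
- After serious steps, the fractions sum to at most $21\Delta/\underline\tau$, by Proposition 4.4.
- After a reduction step $j$, the numerator is at most $e_j$. By (9), (10) and the geometric growth of $\omega$, these fractions sum to $\mathcal O(\bar qN_{\rm red}+\delta/\underline\tau)$.

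The differences $\Omega_l-\Omega_{l-1}$ telescope. The last iteration is serious, so Lemma 4.3(b) applies to it with $\varepsilon=\delta$. Combining this with the lower bound on $\Omega_0$, and with (9) for both triples, bounds their sum by $\mathcal O(N_{\rm red}+\delta/\underline\tau+q\mathcal L)$.

Since $\delta\le\Delta$ and $\bar q/\delta\le1/\underline\tau$, the total number of iterations is $\mathcal O(\Delta/\underline\tau+\bar q\mathcal L)$. Substituting $\delta$ and using $\sigma^2\le4m/(3\lambda)$ completes the proof. ∎

## 5 Proof of the Lower Bounds

The usual quadratic smoothing of a maximum has many large eigenvalues at points where many arguments tie. We construct two smoothings that avoid this, and then combine them into a weakly convex chain. Auxiliary symbols in this section are local to it, and $C$ denotes a universal constant.

### 5.1 Two smoothings of the maximum

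Fix real numbers $\Lambda_1\ge\Lambda_2\ge\cdots\ge1$, and define
$$N_0=\Big(\sum_{p\in\mathcal D}\frac1{p^2\Lambda_p}\Big)^{-1/2},\qquad N=\lceil N_0\rceil,\qquad\chi(u)=\inf_{p\in\mathcal D}\Lambda_p\max\{pu,(pu)^3\}.$$
Since $N_0\ge\sqrt3/2$, we have $N^2\le5N_0^2$. For $u\ge0$, $\xi\in[0,1]$ and every integer $p\ge1$,
$$\xi^3\chi(u)\le\chi(\xi u)\le\xi\chi(u),\qquad\chi(u)\ge N_0^2u^2,\qquad\chi(1/p)\le8\Lambda_p.\tag{12}$$
The last inequality uses the element of $\mathcal D$ in $[p,2p)$. In particular, $\chi$ is continuous.

Call a symmetric matrix $X$ *admissible* if $\kappa_p(X)\le C(1+\chi(1/p))$ for all $p$. Weyl's inequality $\kappa_{2p-1}(X+Y)\le\kappa_p(X)+\kappa_p(Y)$ and (12) show that a sum of boundedly many admissible matrices is admissible. Matrices of norm $\mathcal O(1)$ are admissible, and so are rank-one matrices of norm $\mathcal O(N)$.

**Lemma 5.1.** *There are $\eta\in(0,1/N]$ and a convex $C^2$ function $\Sigma$ on $\mathbb R^{N+1}$ such that:*

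*a) $\max_tz_t\le\Sigma(z)\le\max_tz_t+1$, and $\nabla\Sigma(z)$ is a probability vector;*

*b) if $z_t=-(t-1)\eta$ for all $t\ge i$, then $\partial_t\Sigma(z)=0$ for all $t>i$;*

*c) $N\nabla^2\Sigma(z)$ is admissible.*

*Proof.* For $q\in[0,1]$, put $\varpi(q)=(20/N)\chi(q)\sqrt{1-q}$, and let $\eta=\int_0^1q\,dq/\varpi(q)$. Bounding a supremum by a sum gives $\int_0^1q\,dq/\chi(q)\le2/N_0^2$. The function $q/\chi(q)$ is nonincreasing, while $(1-q)^{-1/2}$ is increasing and has integral 2. Chebyshev's integral inequality then gives $\eta\le N/(5N_0^2)\le1/N$.

The map $U(q)=\int_q^1du/\varpi(u)$ is a decreasing bijection from $(0,1]$ onto $[0,\infty)$. Define $s$ by
$$s'(\eta-U(q))=q,\qquad s'=1\ \text{on }[\eta,\infty),\qquad s(-\infty)=0.$$
Then $s$ is convex and $C^2$, with $s''=\varpi(s')$. Moreover $s(u)=u$ for $u\ge\eta$, and $\max\{u,0\}\le s(u)\le\max\{u,\eta\}$.

Set
$$V_{N+1}=z_{N+1},\qquad V_t=V_{t+1}+s(z_t-V_{t+1}),\qquad\Sigma=V_1 .$$
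Then $\max\{z_t,V_{t+1}\}\le V_t\le\max\{z_t,V_{t+1}+\eta\}$. With $q_t=s'(z_t-V_{t+1})$, we have $\nabla V_t=q_te_t+(1-q_t)\nabla V_{t+1}$. This proves (a). Under the hypothesis of (b) with $i\le N$, backward induction gives $V_t=z_t$ for $t\ge i$ and $q_i=1$. This proves (b).

For (c), put $r_t=\prod_{l<t}(1-q_l)$ and $d_t=e_t-\nabla V_{t+1}$, so that $\|d_t\|^2\le2$. Differentiating again gives
$$\nabla^2\Sigma=\sum_{t\le N}r_t\varpi(q_t)\,d_td_t^\top\succeq0 .$$
Let $u_t=r_t^{1/3}q_t$. By (12), $Nr_t\varpi(q_t)\le20\chi(u_t)$. Also $u_t\le3(r_t^{1/3}-r_{t+1}^{1/3})$, so $\sum_tu_t\le3$.

Fix $p$. Fewer than $p$ indices have $u_t>3/p$, and they contribute a matrix of rank less than $p$. The other indices satisfy $\chi(u_t)\le(pu_t/3)\chi(3/p)$. Their contribution to $N\nabla^2\Sigma$ therefore has trace at most $40p\chi(3/p)$. Hence $\kappa_{2p-1}(N\nabla^2\Sigma)\le40\chi(3/p)$, and (c) follows from (12). ∎

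**Lemma 5.2.** *In every dimension there is a convex $C^2$ function $\Xi$ such that $\max_ia_i-1\le\Xi(a)\le\max_ia_i$. Its gradient is a probability vector supported on $\{i:a_i>\max_la_l-1\}$, and $N\nabla^2\Xi(a)$ is admissible.*

*Proof.* For $u<1$, let $\psi(u)=N^{-1}\int_0^{\max\{u,0\}}t^2(1-t)^{-1}dt$, and let $\psi(u)=\infty$ otherwise. Define the convex function
$$\Xi(a)=\min_\xi\Big\{\xi+\sum_i\psi(a_i-\xi)\Big\}.$$
The minimizer lies in $(\max_ia_i-1,\max_ia_i)$ and solves $\sum_i\pi_i=1$, where $\pi_i=\psi'(a_i-\xi)$. The lower bound on $\Xi$ follows from $\psi\ge0$, and the upper bound from testing $\xi=\max_ia_i$.

At the minimizer, $\sum_i\psi''(a_i-\xi)>0$. The implicit function theorem gives $\Xi\in C^2$, $\nabla\Xi=\pi$, and $\nabla^2\Xi\preceq\operatorname{diag}(\psi''(a_i-\xi))$. For $u\in[0,1)$,
$$N\psi''(u)\le(1-u)^{-2}\le(N\psi'(u)+2)^2.$$
The $p$-th largest $\pi_i$ is at most $1/p$, so $\kappa_p(N\nabla^2\Xi)\le(N/p+2)^2$. Admissibility follows from (12). ∎

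### 5.2 The hard function

A function $G$ on $\mathbb R^d$ is a *zero chain* if $z_i=\cdots=z_d=0$ implies $\partial_lG(z)=0$ for all $l>i$.

**Proposition 5.3.** *For every integer $K\ge1$, there is a $C^2$ zero chain $G$ on $\mathbb R^d$, with $d=K(N+1)$, such that:*

*a) $\nabla^2G\succeq-CI$, and $\kappa_p(\nabla^2G)\le C\Lambda_p$ for all $p$;*

*b) $\|\nabla G(z)-\nabla G(z')\|\le C\sqrt N+C\|z-z'\|$;*

*c) $G(0)-\inf G\le CK$;*

*d) $\|\nabla G(z)\|>1/4$ whenever $z_d<1/2$.*

*Proof.* Divide the coordinates into $K$ consecutive blocks, and name those of block $k$ as $y_{k,1},\dots,y_{k,N},x_k$, in this order. Fix three scalar functions:

- a convex $C^2$ function $\vartheta$ with $\vartheta=0$ on $(-\infty,0]$ and $\vartheta'=1$ on $[1,\infty)$;
- a smooth $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/16]$ and to $0$ on $[1/5,\infty)$;
- a function $\upsilon$ with $\upsilon'(t)=t^2(t-1)/(1+t^2)$, which has bounded second derivative and is minimized at $1$.

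Define
$$\zeta_k=\zeta\Big(x_k^2+\sum_{l<k}(x_l-1)^2\Big),\qquad B=\Xi\Big(2,\ \big(-\sqrt Ny_{k,t}\big)_{k,t}\Big),$$
$$W_k=\Sigma\Big(\big(-\sqrt Ny_{k,t}-(t-1)\eta\big)_{t\le N},\ -\sin x_k-N\eta\Big).$$
The functions $\zeta_k$ have pairwise disjoint closed supports, and their gradients and Hessians are universally bounded. Let $C_1\ge1+8\sup\|\nabla\zeta_k\|$ be universal, and put $C_2=100(C_1+1)$. The hard function is
$$G=C_2\sum_k\upsilon(x_k)+\frac1N\sum_{k,t}\vartheta(-\sqrt Ny_{k,t})+Q,\qquad Q=B+\sum_k\vartheta(8\zeta_k+W_k-B-2).$$

Let $a^*\ge2$ be the largest argument of $\Xi$ in $B$. Then $-2\le W_k\le a^*+1\le B+2$. So the $k$-th summand of $Q$ vanishes wherever $\zeta_k=0$. Near any point, there is thus a single $k$ such that
$$\nabla Q=b\,(8\nabla\zeta_k+\nabla W_k)+(1-b)\nabla B,\qquad b=\vartheta'(8\zeta_k+W_k-B-2)\in[0,1].\tag{13}$$

*Proof of (a)–(c).* By (13) and Lemmas 5.1 and 5.2, $\nabla^2G$ is the sum of a matrix of bounded norm and three positive semidefinite admissible matrices. Two of these come from $\nabla^2\Sigma$ and $\nabla^2\Xi$. The third comes from $\vartheta''$ and has rank at most one and norm $\mathcal O(N)$. Together with (12), this gives (a).

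Part (b) holds because $\|\nabla Q\|=\mathcal O(\sqrt N)$ and $G-Q$ has bounded Hessian. Part (c) holds because $Q\ge0$, $Q(0)=\mathcal O(1)$, $\vartheta\ge0$ and $\upsilon(0)-\upsilon(1)\le1$.

*The zero chain property.* Suppose that all coordinates from position $i$ onward vanish, and that position $i$ lies in block $k$. Then $x_k=0$, so the summands of $Q$ with index greater than $k$ vanish nearby. The function $B$ and the separable part $G-Q$ have zero derivative in every vanishing coordinate. Also $\partial\zeta_k/\partial x_k=0$, and $\zeta_l,W_l$ depend only on blocks up to $l$. So only $W_k$ could contribute a derivative beyond position $i$, and Lemma 5.1(b) rules this out.

*Proof of (d).* Suppose that $x_K<1/2$ and $\|\nabla G\|\le1/4$. By (13), $\|\nabla_xQ\|\le C_1$, so the vector $(\upsilon'(x_l))_l$ has norm at most $1/100$. Let $k$ be the first index with $x_k<1/2$. The formula for $\upsilon'$ gives
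$$\sum_{l<k}(x_l-1)^2\le\frac1{400},\qquad x_k^2\le\frac1{49}.$$
Hence $\zeta_k=1$ nearby, and (13) holds with this $k$.

Let $\pi$ and $\pi'$ be the gradients of $\Sigma$ in $W_k$ and of $\Xi$ in $B$, respectively. Since $\upsilon'(x_k)\le0$ and $\cos x_k\ge1/2$,
$$-\frac{\partial G}{\partial x_k}\ge\frac{b\,\pi_{N+1}}2,\qquad-\frac{\partial G}{\partial y_{l,t}}=\frac{\vartheta'(-\sqrt Ny_{l,t})}{\sqrt N}+(1-b)\sqrt N\pi'_{l,t}+\mathbf 1_{\{l=k\}}\,b\sqrt N\pi_t.\tag{14}$$
All terms on the right are nonnegative. By the Cauchy–Schwarz inequality, $b=b\sum_t\pi_t\le3\|\nabla G\|\le3/4$.

Since $b<1$, we have $6+W_k-B<1$, and therefore $a^*\ge B>3$. By Lemma 5.2, $\pi'$ is supported on coordinates with $-\sqrt Ny_{l,t}>2$, where $\vartheta'=1$. Multiplying the first two terms of the second formula in (14) gives $(\partial G/\partial y_{l,t})^2\ge(1-b)\pi'_{l,t}$. Summing yields $\|\nabla G\|^2\ge1-b\ge1/4$, a contradiction. ∎

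### 5.3 Proof of Theorem 3.3(b) and Corollary 3.4(b)

We first recall the resisting rotation. Let $G$ be a zero chain on $\mathbb R^d$ and let $n\ge2d$. Consider a deterministic method making $d-1$ queries, and regard its output as query number $d$.

Upon query $i$, choose a unit vector $u_i$ orthogonal to the first $i$ queries and to $u_1,\dots,u_{i-1}$. Put $U=[u_1\cdots u_d]$. The value and gradient of $G(U^\top\cdot)$ at query $i$ depend only on $u_1,\dots,u_i$, so the construction is consistent. The output is orthogonal to $u_d$.

*Theorem 3.3(b).* Let $C\ge1$ be the constant of Proposition 5.3, and take $y_0=0$. Put
$$H'=\max\left\{\sqrt{\frac Lm},\ \frac{M^2}{128C^2\rho^2}\right\},\quad\Lambda_p=\min\left\{\frac{L_p}m,\ H'^2\right\},\quad r=\frac{16C\rho}m,\quad K=\left\lfloor\frac\Delta{mr^2}\right\rfloor,$$
and let $f(x)=(mr^2/C)\,G(U^\top x/r)$. For small $c_0$, we have $K\ge1$. Assumptions (A1), (A3) and (A4) follow from parts (a) and (c) of Proposition 5.3.

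We check (A2). If $H'=\sqrt{L/m}$, then $-mI\preceq\nabla^2f\preceq LI$. Otherwise, $N\le2H'$ gives $mr\sqrt N\le2M$, and part (b) of the proposition applies.

Since $H'=\Theta(H)$, we have $N=\Omega(\underline N)$. Therefore $d-1\ge KN=\Omega(\underline N\,m\Delta/\rho^2)$. Finally, $2\rho/m<r/2$. By part (d) of the proposition, every point within $2\rho/m$ of the output satisfies $\|\nabla f\|>mr/(4C)=4\rho$. ∎

*Corollary 3.4(b).* Take $\Lambda_p=L_p/m$, and define
$$G_0(y)=\vartheta\Big(2+\Sigma\big((-\sqrt Ny_t-(t-1)\eta)_{t\le N+1}\big)\Big).$$
By Lemma 5.1, this is a convex $C^2$ zero chain with admissible Hessian. It is at least $\vartheta(1)>0$ when $y_{N+1}=0$. It vanishes at $y=(3/\sqrt N)\mathbf 1$, whose norm is less than 5. Apply the resisting rotation to $(mr^2/C)\,G_0(U^\top x/r)$ with $r=D/5$ and $C$ large enough. ∎

## 6 Concluding Remarks

We end with the limitations of these results.

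First, they count oracle calls. Each iteration of EPB solves a convex log-determinant problem exactly, and we have not bounded the size of the bundle. A variant with compressed bundles and inexact subproblems would be needed in practice.

Second, Theorem 3.3 leaves a factor $\mathcal O(\sqrt{\log\overline N})$ when $p^2L_p$ is nearly constant over many scales, as for decay $p^{-2}$. We do not know which bound is sharp there. The lower bound also covers only deterministic methods.

Third, EPB needs $m$, as PBF does, and its accelerated rate needs $L_p$ for the chosen $p$.

Finally, weak convexity and (A4) are imposed on all of $\mathbb R^n$, and (A2) also involves points outside $\operatorname{dom}h$. The proof of Theorem 2.3 uses points that may be infeasible. It remains open whether the same law holds when the curvature is controlled only on $\operatorname{dom}h$.

## References

[1] F. Alvarez and H. Attouch. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.*, 9, 2001.

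[2] O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.*, 48, 1986.

[3] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Accelerated methods for nonconvex optimization. *SIAM J. Optim.*, 28, 2018.

[4] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I and II. *Math. Program.*, 184, 2020, and 185, 2021.

[5] D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 29, 2019.

[6] D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, and G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. arXiv:2112.06969.

[7] D. Davis and L. Jiang. A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. arXiv:2205.00064.

[8] D. Drusvyatskiy and C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. *Math. Program.*, 178, 2019.

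[9] E. Gladin. Dimension-adaptive accuracy certificates for convex optimization. arXiv:2610.11448.

[10] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, and H. Yuan. Big-step-little-step: Efficient gradient methods for objectives with multiple scales. *COLT*, 2022.

[11] H. Li and Z. Lin. Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. *J. Mach. Learn. Res.*, 24, 2023.

[12] J. Li and S. Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246.

[13] J. Liang, R. D. C. Monteiro, and H. Zhang. Proximal bundle methods for hybrid weakly convex composite optimization problems. arXiv:2303.14896, revision of October 2026.

[14] Z. Lin and Z. Zhang. Proximal bundle methods: Global linear convergence under piecewise smoothness and universal acceleration. arXiv:2609.11480.

[15] Y. Liu, H. Zhao, Y. Xu, P. Yue, and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218.

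[16] R. Mifflin and C. Sagastizábal. A $\mathcal{VU}$-algorithm for convex minimization. *Math. Program.*, 104, 2005.

[17] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[18] A. Pinkus. *$n$-Widths in Approximation Theory*. Springer, 1985.

[19] S. P. Tarasov, L. G. Khachiyan, and I. I. Erlikh. The method of inscribed ellipsoids. *Soviet Math. Dokl.*, 37, 1988.

[20] Z. Zhang and S. Sra. Linearly convergent algorithms for nonsmooth problems with unknown smooth regions. arXiv:2507.19465.
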